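\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\TV}{d_{TV}}
\newcommand{\Bin}{\mathrm{Binomial}}

\begin{document}
\title{The Euclidean Lipschitz Constant of Perturbed Anonymous Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peretz, Schreiber and Schulte-Geers found the asymptotics of $\lambda(n,k,\delta)$, the largest influence of one player on another in an $n$-player $k$-action $\delta$-perturbed anonymous game. We extend their theorem to the modulus of continuity. As $n\delta/k\to\infty$, uniformly in all parameters, the largest influence of $t$ players is asymptotic to an explicit Gaussian expression. So is the largest effect of any change in the action counts of Euclidean length at most $\sqrt2\,t$. Thus, to first order, $\lambda(n,k,\delta)$ is a Lipschitz constant for the normalised Euclidean distance, and not only for the Hamming distance. For $k\ge3$ the influence of $t$ players is also computed exactly.

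Every anonymous game with payoffs in $[0,1]$ is shown to have an $\epsilon$-Nash equilibrium in perturbed pure strategies with $\epsilon=\mathcal O((k\min\{k,\log n\}/n)^{1/3})$, which improves on $\mathcal O(kn^{-1/3})$. For $n\ge\max\{k,3\}$, some game requires $\epsilon=\Omega((k/n)^{1/3})$.
\end{abstract}

\section{Introduction}
A small Lipschitz constant means that no single player matters much to anybody else. In applications, however, several players change their actions at once, and the usual estimate adds up their influences. We show that in perturbed anonymous games this estimate is wasteful, and we give the asymptotically correct one (Theorems~\ref{thm:exact}, \ref{thm:bound} and~\ref{thm:main}).

Pure equilibria exist in anonymous games with a continuum of players \cite{schmeidler}. With finitely many players even approximate pure equilibria may fail to exist, but in large games they reappear if each player replaces her action by a uniformly random one with a small probability $\delta$. How good can these equilibria be? Theorems~\ref{thm:nash} and~\ref{thm:lower} show that, for $n$ players and $k\le n$ actions, the worst-case error is $(k/n)^{1/3}$ up to a factor $\mathcal O(\min\{k,\log n\}^{1/3})$.

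To see why influences need not add up, think of people choosing among many restaurants. The perturbation makes the attendance at every restaurant fluctuate. If a hundred people move from one restaurant to another, an observer only has to compare two noisy numbers. If their hundred moves involve two hundred different restaurants, the observer has to pool two hundred noisy numbers. When the noise is large, the second change is no more visible than a joint move of ten people. What matters is the Euclidean length of the change in attendance. Changes of the second kind are the ones that arise when a fractional equilibrium is rounded.

Goldberg and Turchetta \cite{gt} used perturbation to compute approximate equilibria of two-action anonymous games. Cheng, Diakonikolas and Stewart \cite{cds} treated $k$ actions and reached the error $\tilde{\mathcal O}(k^{11/3}n^{-1/3})$ in perturbed pure strategies. The closest work is that of Peretz, Schreiber and Schulte-Geers \cite{pss}. They determined the worst-case Lipschitz constant $\lambda$ asymptotically, and also exactly unless $k=2$ and $n$ is odd. Combining this with the pure $2k\lambda$-equilibria of Azrieli and Shmaya \cite{as}, they obtained the error $\mathcal O(kn^{-1/3})$. Their Theorems~1 and~3 are the case $t=1$ of our Theorems~\ref{thm:exact} and~\ref{thm:main}. Their error tends to zero when $k=o(n^{1/3})$, and ours does so whenever $k=o(n/\log n)$. Our existence proof uses a fixed point theorem, and we do not derive an algorithm from it. Nor do we address the exact value of $\lambda$ for $k=2$ and odd $n$, a Littlewood--Offord problem studied in \cite{jk,singhal}.

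The action counts of a perturbed profile are known in differential privacy as shuffled randomised response, and the randomising players as the privacy blanket \cite{bbgn}. That literature mostly compares profiles which differ in one entry; see \cite{shvets,tl} for recent asymptotic results. Here the two profiles are arbitrary and $k$ may grow with $n$.

\section{Definitions and results}
Throughout, $n,k\ge2$ and $0<\delta<1$. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $e_1,\dots,e_k$ is the standard basis of $\mathbb R^k$.

\subsection{Anonymous games}
A game is a map $g\colon[k]^n\to[0,1]^n$ from action profiles to payoff vectors. The \emph{histogram} of a profile $a$ is $N(a)=\sum_ie_{a_i}$. The game is \emph{anonymous} if each $g_i(a)$ is determined by $a_i$ and $N(a_{-i})$. A mixed profile is an $\epsilon$-Nash equilibrium if no unilateral deviation gains more than $\epsilon$.

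\subsection{Perturbation}
In the random profile $a^\delta$, each player independently \emph{randomises} with probability $\delta$, that is, draws her action uniformly from $[k]$. Otherwise she follows $a$. We call $a^\delta$ a profile of $\delta$-perturbed pure strategies, and we write $g^\delta(a)=E[g(a^\delta)]$.

\subsection{Lipschitz constant and moduli of continuity}
Let $\rho(a,b)$ be the number of entries in which $a$ and $b$ differ, and let
\[
d(a,b)=|N(a)-N(b)|/\sqrt2 .
\]
Then $d\le\rho$. If $t$ players move and the $2t$ actions involved are distinct, then $\rho=t$ while $d=\sqrt t$. Define
\begin{align*}
\lambda(n,k,\delta;t)&=\max\{|g_i^\delta(a)-g_i^\delta(b)|:\rho(a,b)\le t\},\\
\omega(n,k,\delta;t)&=\max\{|g_i^\delta(a)-g_i^\delta(b)|:d(a,b)\le t\},
\end{align*}
where $g$ ranges over the $n$-player $k$-action anonymous games, $i$ over the players, and $a,b$ over profiles with $a_i=b_i$. Thus $\lambda\le\omega$. At $t=1$ both equal the worst-case Lipschitz constant $\lambda(n,k,\delta)$ of \cite{pss}.

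\subsection{Random walk and normal distribution}
As in \cite{pss}, $S^r_0=0,S^r_1,\dots$ is the walk whose independent steps are $+1$ and $-1$ with probability $r/2$ each, and $0$ otherwise. The standard normal density and distribution function are $\phi$ and $\Phi$, and
\[
\Psi(z)=\int_{-z/2}^{z/2}\phi(y)\,dy .
\]
On $[0,\infty)$ the function $\Psi$ is increasing and concave, with $\Psi'(0)=1/\sqrt{2\pi}$.

\subsection{Our results}
With three or more actions, the influence of $t$ players has an exact description.

\begin{thm}\label{thm:exact}
Let $k\ge3$ and $t\in[n-1]$. Let $T\sim\Bin(t,1-\delta)$, $M'\sim\Bin(n-1-t,\delta)$ and the walk $S^{2/k}$ be independent, and put $M=t-T+M'$. Then
\[
\lambda(n,k,\delta;t)=P\bigl(-T<S_M^{2/k}\le T\bigr).
\]
\end{thm}

The Euclidean modulus obeys a bound in which $k$ enters only through the noise level $s$.

\begin{thm}\label{thm:bound}
Let $n\ge4$ and let $t>0$ be real. With $s=\sqrt{(n-1)\delta/k}$ and $z=\sqrt2(1-\delta)t/s$,
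\[
\omega(n,k,\delta;t)\le\Psi(z)+\frac{6z(1+z)}{s}.
\]
\end{thm}

Our main theorem identifies both moduli to first order.

\begin{thm}\label{thm:main}
Let $\sigma^2=n\delta/k$ if $k\ge3$, and $\sigma^2=n\delta(1-\delta/2)$ if $k=2$. As $\sigma\to\infty$, uniformly in $k$, $\delta$ and $t\in[n-1]$,
\[
\lambda(n,k,\delta;t)\sim\omega(n,k,\delta;t)\sim\Psi\left(\frac{\sqrt2(1-\delta)t}{\sigma}\right).
\]
In the same limit, uniformly over anonymous games and profiles with $a_i=b_i$,
\begin{equation}\label{eq:euclid}
|g_i^\delta(a)-g_i^\delta(b)|\le(1+o(1))\,\lambda(n,k,\delta)\,d(a,b).
\end{equation}
\end{thm}

The last two theorems concern approximate equilibria.

\begin{thm}\label{thm:nash}
Let $g$ be an $n$-player $k$-action anonymous game, let $L=\min\{k,\log n\}$, and let $\eta=70\sqrt{kL/(n\delta)}$. Then $g^\delta$ has a pure $\eta$-Nash equilibrium, and $g$ has a $(\delta+\eta)$-Nash equilibrium in $\delta$-perturbed pure strategies.

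In particular, for a suitable $\delta=\delta(n,k)$, every such game has a $71(kL/n)^{1/3}$-Nash equilibrium in $\delta$-perturbed pure strategies.
\end{thm}

\begin{thm}\label{thm:lower}
For every $n\ge3$ and $k\ge2$ there is an anonymous game which has no $\epsilon$-Nash equilibrium in $\delta$-perturbed pure strategies, for any $\delta\in(0,1)$ and any $\epsilon<\frac1{16}\min\{1,(k/n)^{1/3}\}$.
\end{thm}

For fixed $k$ the optimal error is therefore of order $n^{-1/3}$, even if $\delta$ may be tailored to the game. We do not know whether the factor $L^{1/3}$ can be removed.

\section{Preliminaries}
\subsection{The reflection principle}
We use the classical reflection principle from an arbitrary starting point.

\begin{lem}\label{lem:reflection}
For integers $q,M\ge0$,
\[
P(q+S^r_j>0\text{ for all }0\le j\le M)=P(-q<S_M^r\le q).
\]
\end{lem}
\begin{proof}
On the event that $q+S^r$ visits $0$ by time $M$, its final position is symmetric. Hence the left-hand side equals $P(q+S^r_M>0)-P(q+S^r_M<0)$, which is $P(S^r_M>-q)-P(S^r_M>q)$.
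\end{proof}

\subsection{Normal approximation}
The first lemma is the mean central limit theorem of Goldstein \cite[Theorem~1.1]{goldstein}, in its coupling form. The second is the local limit theorem in Pitman \cite[Eq.~(25)]{pitman}.

\begin{lem}\label{lem:mean}
Let $Z$ be a finite sum of independent centred variables $\xi_h$, with $E[Z^2]=1$. Then $Z$ can be coupled with a standard normal $G$ so that $E|Z-G|\le\sum_hE|\xi_h|^3$.
\end{lem}

\begin{lem}\label{lem:local}
If $B$ is a sum of independent Bernoulli variables, with mean $\mu$ and variance $\varsigma^2>0$, then $|\varsigma P(B=c)-\phi((c-\mu)/\varsigma)|\le C/\varsigma$ for all $c\in\mathbb Z$, where $C$ is an absolute constant.
\end{lem}

\subsection{Stable polynomials}
A real polynomial $p(w_1,\dots,w_k)$ is \emph{stable} if it has no zero with all coordinates in the open upper half-plane. We need three standard facts.
\begin{enumerate}
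\item[(S1)] Stability is preserved by products, by partial derivatives, by substituting a real number for a variable, and by limits of bounded degree, provided that the result is not identically zero \cite[Section~2]{wagner}.
\item[(S2)] A stable polynomial $\sum_uc_uw^u$ in one variable has only real roots. If all $c_u\ge0$, the coefficients are therefore log-concave without internal zeros. In particular $c_uc_{u'}\le c_{u+1}c_{u'-1}$ for $u'\ge u+2$.
\item[(S3)] A stable $p$ of degree at most one in each variable satisfies $\partial_jp\,\partial_lp\ge p\,\partial_j\partial_lp$ on $\mathbb R^k$ \cite[Theorem~5.6]{branden}.
\end{enumerate}

A random vector $X\in\{0,1\}^k$ is \emph{homogeneous strongly Rayleigh} \cite{bbl} if $\sum_jX_j$ is constant and $E[\prod_jw_j^{X_j}]$ is stable. For $\theta\in\mathbb R^k$, define the tilted law by $P_\theta(X=\xi)\propto P(X=\xi)e^{\langle\theta,\xi\rangle}$. The next lemma is an instance of the entropic stability of Chen and Eldan \cite{ce}.

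\begin{lem}\label{lem:tilt}
If $X$ is homogeneous strongly Rayleigh and $A$ is an event of positive probability determined by $X$, then for every $\theta$,
\[
\bigl|E_\theta[X\mid A]-E_\theta[X]\bigr|^2\le\log\frac1{P_\theta(A)}.
\]
\end{lem}
\begin{proof}
By (S3), distinct coordinates of $X$ have nonpositive covariance under every tilt. The rows of the covariance matrix sum to zero, so the absolute values in row $j$ sum to twice the variance of $X_j$, which is at most $\frac12$. The Hessian of $\theta\mapsto\log E[e^{\langle\theta,X\rangle}]$ thus has operator norm at most $\frac12$ everywhere. Let $\Delta$ be the difference of means in the statement. By Jensen's inequality and Taylor's theorem, for every $u\in\mathbb R^k$,
\[
e^{\langle u,\Delta\rangle}\le E_\theta\bigl[e^{\langle u,X-E_\theta X\rangle}\mid A\bigr]\le e^{|u|^2/4}/P_\theta(A).
\]
Take $u=2\Delta$.
\end{proof}

\section{Proofs}
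We begin with the reduction used in \cite{pss}. For fixed $a_i$ we have $g_i^\delta(a)=E[f(N(a_{-i}^\delta))]$ for a function $f\colon\mathbb Z^k\to[0,1]$, and every such $f$ occurs in some anonymous game. Hence
\begin{equation}\label{eq:tv}
\omega(n,k,\delta;t)=\max\bigl\{\TV(N(a^\delta),N(b^\delta)):a,b\in[k]^{n-1},\ d(a,b)\le t\bigr\},
\end{equation}
where $\TV$ is the total variation distance. The same holds for $\lambda$, with $\rho$ in place of $d$. Below, $W_M=e_{U_1}+\dots+e_{U_M}$, where $U_1,U_2,\dots$ are independent and uniform on $[k]$.

\subsection{Proof of Theorem~\ref{thm:exact}}
The upper bound uses the mirror coupling of \cite{pss}, with a mirror that may change at every step. Let $a,b\in[k]^{n-1}$ agree outside a set of $t$ players. Use the same set of randomising players in $a^\delta$ and $b^\delta$, and condition on it. Let $M$ be its size, and let $T$ count those among the $t$ players who do not randomise. The pair $(T,M)$ has the law stated in the theorem.

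Start from the two histograms of the non-randomising players. Their difference $Y$ has coordinate sum zero, and $\|Y\|_1/2\le T$. Add the $M$ random actions one at a time, updating $Y$. While $Y\ne0$, choose $j,l$ with $Y_j>0>Y_l$. Add a uniform action to the first histogram, and add its image under the transposition of $j$ and $l$ to the second. Once $Y=0$, add the same uniform action to both.

Each histogram receives independent uniform actions, and $\|Y\|_1/2$ moves like $S^{2/k}$ until it is absorbed at $0$. By Lemma~\ref{lem:reflection}, the final histograms differ with conditional probability at most $P(-T<S_M^{2/k}\le T\mid T,M)$. Averaging gives the upper bound.

For the lower bound, let $t$ players take action $2$ in $a$ and action $1$ in $b$, and let the others take action $3$. The first coordinate of the perturbed histogram minus the second is distributed as $S_M^{2/k}-T$ under $a$ and as $S_M^{2/k}+T$ under $b$. The probabilities that it is positive differ by $P(-T<S_M^{2/k}\le T)$. \qed

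\subsection{Proof of Theorem~\ref{thm:bound}}
Consider $m\ge3$ players, put $s=\sqrt{m\delta/k}$, and fix $f\colon\mathbb Z^k\to[0,1]$. We shall interpolate between pure profiles, so let player $h$ have a mixed strategy $x_h\in\mathbb R^k$. She plays $U_h$ if $\chi_h=1$, and a draw from $x_h$ otherwise. Here $\chi_h\sim\mathrm{Bernoulli}(\delta)$, and all these variables are independent. Let $\pi_h$ be the law of her action, so that
\[
\pi_h-\pi_i=(1-\delta)(x_h-x_i).
\]

Let $N$ be the resulting histogram, and let $N_{-I}$ be the histogram of the players outside $I\subseteq[m]$. For $|I|=r$ define the symmetric multilinear form
\[
D_I(y_1,\dots,y_r)=\sum_{j_1,\dots,j_r}y_1(j_1)\cdots y_r(j_r)\,E[f(N_{-I}+e_{j_1}+\dots+e_{j_r})].
\]
We abbreviate $D_{\{i,h\}}$ to $D_{ih}$, and so on. Let $\|D_I\|$ be the Hilbert--Schmidt norm of the restriction of $D_I$ to $H=\{y\in\mathbb R^k:\sum_jy(j)=0\}$. We bound it through the orthogonal decomposition of Efron and Stein \cite{es}.

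\begin{lem}\label{lem:bessel}
If $|I|=r\ge1$, then $\|D_I\|\le\frac12r^{r/2}s^{-r}$. For $r=1,2,3$ this is at most $\frac12s^{-1}$, $s^{-2}$ and $3s^{-3}$, respectively.
\end{lem}
\begin{proof}
Condition on which players outside $I$ randomise, and on the actions of those who do not. Then $N_{-I}$ has the law of $R+W_M$ with $R$ and $M$ fixed. Let $D$ be the corresponding conditional form, and let $\xi_1,\dots,\xi_{k-1}$ be an orthonormal basis of $H$. The variables
\[
k^{r/2}\xi_{c_1}(U_{h_1})\cdots\xi_{c_r}(U_{h_r}),\qquad 1\le h_1<\dots<h_r\le M+r,\quad c\in[k-1]^r,
\]
are centred and orthonormal. The inner product of such a variable with $f(R+W_{M+r})$ is $k^{-r/2}D(\xi_{c_1},\dots,\xi_{c_r})$. Bessel's inequality gives
\[
\binom{M+r}{r}k^{-r}\|D\|^2\le Var[f(R+W_{M+r})]\le\tfrac14 .
\]
Unconditionally $M\sim\Bin(m-r,\delta)$, so
\[
E\left[\binom{M+r}{r}^{-1}\right]=\frac{P(\Bin(m,\delta)\ge r)}{\delta^r\binom mr}\le\left(\frac r{m\delta}\right)^r.
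\]
Since $D_I=E[D]$, Jensen's inequality finishes the proof.
\end{proof}

Now let $a,b\in[k]^m$ with $v=N(b)-N(a)\ne0$, and put $z=(1-\delta)|v|/s$. Permuting the entries of $b$ does not affect the law of $N(b^\delta)$. We may therefore assume that no action is both left and entered by the players in $J=\{i:a_i\ne b_i\}$. Put $y_i=e_{b_i}-e_{a_i}$. Then $\sum_{i\in J}y_i=v$, exactly $|v(j)|$ of the vectors $y_i$ are nonzero at coordinate $j$, and $|J|=\|v\|_1/2\le|v|^2/2$.

For $\tau\in[0,1]$ take $x_h=(1-\tau)e_{a_h}+\tau e_{b_h}$, and define
\[
F(\tau)=E[f(N)],\qquad Z=\frac1{s|v|}\sum_{h=1}^m\chi_h\,v(U_h).
\]
The summands of $Z$ are independent and centred, and $E[Z^2]=1$. Their third absolute moments sum to $\sum_j|v(j)|^3/(s|v|^3)\le1/s$. By Lemma~\ref{lem:mean}, on an extension of the probability space there is a standard normal $G$ with
\begin{equation}\label{eq:ZG}
E|Z-G|\le1/s.
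\end{equation}

\begin{lem}\label{lem:derivative}
For every $\tau\in[0,1]$,
\[
\bigl|F'(\tau)-zE[f(N)Z]\bigr|\le5z(1+z)/s .
\]
\end{lem}
\begin{proof}
By multilinearity, $F'(\tau)=(1-\delta)\sum_{i\in J}D_i(y_i)$. Also $E[f(N)\chi_hv(U_h)]=\frac\delta kD_h(v)$, so $zE[f(N)Z]=\frac{1-\delta}m\sum_hD_h(v)$. It is thus enough to show, for each fixed $h$, that
\begin{equation}\label{eq:goal}
\Bigl|\sum_{i\in J}(D_i-D_h)(y_i)\Bigr|\le5z(1+z)/s.
\end{equation}

For $i\ne h$ we have $D_i(y)=D_{ih}(y,\pi_h)$ and $D_h(y)=D_{ih}(y,\pi_i)$, whence
\[
(D_i-D_h)(y_i)=(1-\delta)D_{ih}(y_i,x_h-x_i).
\]
Fix $h'\ne h$. In the same way, for $i\notin\{h,h'\}$,
\[
(D_{ih}-D_{hh'})(y_i,x_h-x_i)=(1-\delta)D_{ihh'}(y_i,x_h-x_i,x_{h'}-x_i).
\]
The last three arguments lie in $H$ and have norm at most $\sqrt2$. By Lemma~\ref{lem:bessel}, the sum in \eqref{eq:goal} therefore differs from
\begin{equation}\label{eq:second}
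(1-\delta)\sum_{i\in J}D_{hh'}(y_i,x_h-x_i)
\end{equation}
by at most $6\sqrt2(1-\delta)^2|J|s^{-3}\le5z^2/s$. The indices $i=h$ and $i=h'$ contribute no error.

The sum in \eqref{eq:second} is the value of $D_{hh'}$ on the tensor $v\otimes x_h-\sum_{i\in J}y_i\otimes x_i$, which lies in $H\otimes H$. View its two terms as matrices. In each of them, row $j$ has norm at most $|v(j)|$. So the tensor has norm at most $2|v|$, and \eqref{eq:second} is at most $2(1-\delta)|v|s^{-2}=2z/s$ in absolute value. This proves \eqref{eq:goal}.
\end{proof}

By \eqref{eq:tv}, Theorem~\ref{thm:bound} follows from the next lemma with $m=n-1$. Its proof integrates a Neyman--Pearson bound along the path, in the spirit of group privacy for Gaussian mechanisms \cite{drs}.

\begin{lem}\label{lem:tv}
Let $m\ge3$, $a,b\in[k]^m$, $s=\sqrt{m\delta/k}$ and $z=(1-\delta)|N(a)-N(b)|/s$. Then
\[
\TV(N(a^\delta),N(b^\delta))\le\Psi(z)+6z(1+z)/s.
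\]
\end{lem}
\begin{proof}
We may assume $z>0$, and it suffices to bound $F(1)-F(0)$ when this is positive. Let $\kappa(u)=\phi(\Phi^{-1}(u))$, with $\kappa(0)=\kappa(1)=0$. Among the $[0,1]$-valued variables $V$ of mean $u$, the value $E[VG]$ is largest when $V$ is the indicator of an upper tail of $G$, and it then equals $\kappa(u)$. With \eqref{eq:ZG} and Lemma~\ref{lem:derivative}, this gives
\[
F'\le z\,(\kappa(F)+\gamma),\qquad\text{where }\gamma=6(1+z)/s.
\]
Let $\vartheta(y)=\phi(y)/(\phi(y)+\gamma)$ when $F(0)\le\Phi(y)\le F(1)$, and $\vartheta(y)=0$ otherwise. Then $0\le\vartheta\le1$ and
\[
\int\vartheta=\int_{F(0)}^{F(1)}\frac{du}{\kappa(u)+\gamma}=\int_0^1\frac{F'(\tau)\,d\tau}{\kappa(F(\tau))+\gamma}\le z .
\]
Under these two constraints $\int\phi\vartheta$ is maximised by the indicator of $[-z/2,z/2]$. Hence $F(1)-F(0)=\int(\phi+\gamma)\vartheta\le\Psi(z)+\gamma z$.
\end{proof}

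\subsection{Proof of Theorem~\ref{thm:main}}
Take any sequence of parameters with $\sigma\to\infty$; then $n\to\infty$ as well. Passing to a subsequence, assume that $\sqrt2(1-\delta)t/\sigma\to\zeta\in[0,\infty]$. By concavity, multiplying the argument of $\Psi$ by $1+o(1)$ multiplies its value by $1+o(1)$. Note also that $\Psi(z)/z$ is bounded away from zero on bounded sets.

\medskip\noindent\emph{The case $\zeta<\infty$ and $k\ge3$.}
Let $s$ and $z$ be as in Theorem~\ref{thm:bound}, so that $s\sim\sigma$ and $z\to\zeta$. That theorem gives $\omega\le(1+o(1))\Psi(z)$.

For a matching lower bound on $\lambda$, let $t$ of the $n-1$ players take action $2$ in $a$ and action $1$ in $b$, and let the others take action $3$. Let $f(N)$ indicate that the first coordinate of $N$ exceeds the second. At a fixed $\tau$, the difference of these coordinates is $\sqrt2sZ+R$, where $R$ is the contribution of the non-randomising players. We have $E[R]=(1-\delta)t(2\tau-1)$ and $Var[R]\le(1-\delta)t=zs/\sqrt2$. Hence $R/(\sqrt2s)\to(\tau-\frac12)\zeta$ in probability. By \eqref{eq:ZG} and $E[Z^2]=1$,
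\[
E[f(N)Z]\to E\bigl[G\,\mathbf 1\{G>-(\tau-\tfrac12)\zeta\}\bigr]=\phi\bigl((\tau-\tfrac12)\zeta\bigr).
\]
Lemma~\ref{lem:derivative} and bounded convergence now yield
\[
\frac{F(1)-F(0)}z\to\int_0^1\phi\bigl((\tau-\tfrac12)\zeta\bigr)\,d\tau=\lim\frac{\Psi(z)}z.
\]
Thus $\lambda\ge(1-o(1))\Psi(z)$.

\medskip\noindent\emph{The case $\zeta<\infty$ and $k=2$.}
Put $p=\delta/2$ and $q=1-p$. Let $B_l$ be the perturbed count of action $1$ among $n-1$ players, $l$ of whom are assigned that action. Let $B_l'$ be the same count among $n-2$ players. Both $\lambda$ and $\omega$ equal the maximum of $\TV(B_l,B_{l'})$ over $|l-l'|\le t$. The ratio
\[
\frac{P(B_{l+1}=c)}{P(B_l=c)}=\frac{qP(B_l'=c-1)+pP(B_l'=c)}{pP(B_l'=c-1)+qP(B_l'=c)}
\]
is nondecreasing in $c$, because $q>p$ and the law of $B_l'$ is log-concave by (S2). Products of such ratios are nondecreasing too, so the total variation distance is attained on an upper tail. Since $P(B_{j+1}>c)-P(B_j>c)=(1-\delta)P(B_j'=c)$,
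\[
\TV(B_l,B_{l+u})=\max_{c\in\mathbb Z}\ (1-\delta)\sum_{j=l}^{l+u-1}P(B_j'=c).
\]

All the $B'_j$ have variance $\varsigma^2=(n-2)pq\sim\sigma^2/2$, and their means are spaced $1-\delta$ apart. Put $z_u=(1-\delta)u/\varsigma$. By Lemma~\ref{lem:local} and a Riemann sum estimate, the expression being maximised is the integral of $\phi$ over an interval of length $z_u$, up to an error $\mathcal O(z_u/\varsigma)$. A suitable $c$ puts the centre of this interval within $1/\varsigma$ of the origin. Therefore $\TV(B_l,B_{l+u})=\Psi(z_u)+\mathcal O(z_u/\varsigma)$, uniformly in $l$ and $u$. Maximising over $u\le t$ proves the claim.

\medskip\noindent\emph{The case $\zeta=\infty$.}
Both moduli are at most $1$ and nondecreasing in $t$. For any fixed $K>0$ we can eventually choose integers $t'\le t$ with $\sqrt2(1-\delta)t'/\sigma\to K$. The previous cases give $\liminf\lambda\ge\Psi(K)$. Letting $K\to\infty$ shows that both moduli tend to $1$, as required.

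\medskip
It remains to prove \eqref{eq:euclid}. For $k=2$ it is the triangle inequality, since the two histograms are $d(a,b)$ single moves apart. For $k\ge3$, the case $t=1$ gives $\lambda(n,k,\delta)\sim(1-\delta)/(s\sqrt\pi)$. Let $z$ be as in Theorem~\ref{thm:bound} with $t=d(a,b)>0$, so that $z/\sqrt{2\pi}\sim\lambda(n,k,\delta)d(a,b)$. If $z\le3$, that theorem bounds the payoff difference by $z/\sqrt{2\pi}+24z/s$. If $z>3$, the difference is at most $1<z/\sqrt{2\pi}$. \qed

\subsection{Proof of Theorem~\ref{thm:nash}}
The arguments of \cite{dp,as} find a fixed point and then round it. We build the rounding into the fixed point, so that the players respond to a random histogram whose coordinates take at most two values each and are negatively dependent. Let $\mathcal N=\{N(a):a\in[k]^n\}$.

\begin{lem}\label{lem:selection}
Let $F_{ij}\colon\mathcal N\to\mathbb R$, for $i\in[n]$ and $j\in[k]$, be arbitrary functions. There are $c\in\mathbb Z_+^k$ and a homogeneous strongly Rayleigh $X\in\{0,1\}^k$, with $c+X\in\mathcal N$, such that every possible value of $c+X$ is the histogram of a profile $a$ satisfying
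\[
a_i\in\operatorname*{argmax}_{j\in[k]}E[F_{ij}(c+X)]\qquad\text{for all }i\in[n].
\]
\end{lem}
\begin{proof}
For a mixed profile $x$, let $P_x$ be the law of the histogram of independent, unperturbed draws from $x_1,\dots,x_n$. For $\beta\in\mathbb N$ define a probability measure on $\mathcal N$ by
\[
\mu_{x,\beta}(y)\propto P_x(y)\prod_{j=1}^k(y_j+1)^\beta.
\]
It depends continuously on $x$. By Kakutani's theorem there is a profile $x^\beta$ such that each $x_i^\beta$ is supported on maximisers of $j\mapsto E_{\mu_\beta}[F_{ij}]$, where $\mu_\beta=\mu_{x^\beta,\beta}$. Let $\beta\to\infty$ along a subsequence on which the supports of all the $x_i^\beta$ are constant and $\mu_\beta$ converges to some $\mu$.

Every action in the support of $x_i^\beta$ then maximises $E_\mu[F_{ij}]$. If $\mu(y)>0$, then $P_{x^\beta}(y)>0$ for large $\beta$, so $y$ is the histogram of a profile made of such actions. It remains to show that $\mu$ is the law of some $c+X$ as described.

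The generating polynomial $\prod_i\langle x_i,w\rangle$ of $P_x$ is stable. The operator $\Theta_jp=\partial_j(w_jp)$ multiplies the coefficient of $w^y$ by $y_j+1$, and it preserves stability by (S1). So the generating polynomials of $\mu_\beta$, and hence of $\mu$, are stable.

Fix $j$, and let $\nu_\beta$ be the law of $y_j$ under $\mu_\beta$. Then $\nu_\beta(u)\propto b_u(u+1)^\beta$, where $\sum_ub_uw_j^u$ arises from $\prod_i\langle x^\beta_i,w\rangle$ by applying $\Theta_l^\beta$ and setting $w_l=1$ for every $l\ne j$. By (S1) and (S2), for $u'\ge u+2$,
\[
\nu_\beta(u)\nu_\beta(u')\le\nu_\beta(u+1)\nu_\beta(u'-1)\left(\frac{(u+1)(u'+1)}{(u+2)u'}\right)^\beta.
\]
The fraction is less than $1$, so the right-hand side tends to $0$. Under $\mu$, therefore, $y_j\in\{c_j,c_j+1\}$, where $c_j$ is its least possible value. Put $X=y-c$ with $y\sim\mu$. The coordinate sum of $X$ is constant. Its generating polynomial is that of $\mu$ divided by a monomial, and so it is stable.
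\end{proof}

The next lemma says that uniform noise hides every event about $X$ that is not too rare. The proof removes the noise one action at a time. It is a discrete version of the localisation method of \cite{ce}.

\begin{lem}\label{lem:hiding}
Let $X\in\{0,1\}^k$ be homogeneous strongly Rayleigh and independent of $U_1,U_2,\dots$. Let $A$ be an event determined by $X$ with $P(A)\ge\alpha>0$, and put $\ell=\log(ek/\alpha)$. For every integer $M\ge0$ and every $f\colon\mathbb Z^k\to[0,1]$,
\[
\bigl|E[f(X+W_M)\mid A]-E[f(X+W_M)]\bigr|\le12\sqrt{\frac{k\ell}{M+1}}.
\]
\end{lem}
\begin{proof}
The bound exceeds $1$ if $M<52k\ell$, so we consider only $M\ge52k\ell$. Put
\[
Y_M=X+W_M,\qquad\Lambda_M=\frac{P(A\mid Y_M)}{P(A)},\qquad V_M=E[\Lambda_M^2]\ge1.
\]
The quantity to be bounded is at most $\frac12E|\Lambda_M-1|\le\frac12\sqrt{V_M-1}$.

For possible values $y$ of $Y_M$ and $\xi$ of $X$, with the convention $0^0=1$,
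\[
P(Y_M=y\mid X=\xi)=\frac{M!\,k^{-M}}{\prod_jy_j!}\prod_jy_j^{\xi_j}.
\]
So if all $y_j>0$, the law of $X$ given $Y_M=y$ is the tilt $P_\theta$ with $\theta_j=\log y_j$. By homogeneity we may equally take $\theta_j=\log(ky_j/M)$. The law of large numbers then gives $\Lambda_M\to1$ almost surely as $M\to\infty$. Since $\Lambda_M\le1/\alpha$, also $V_M\to1$.

We now compare $V_M$ with $V_{M+1}$. Condition on $Y_{M+1}=y$, and suppose that $P(A\mid y)>0$; otherwise $\Lambda_M=\Lambda_{M+1}=0$. By exchangeability of $U_1,\dots,U_{M+1}$,
\begin{align*}
q_j&:=P(U_{M+1}=j\mid y)=\frac{y_j-E[X_j\mid y]}{M+1},\\
p_j&:=P(U_{M+1}=j\mid y,A)=\frac{y_j-E[X_j\mid y,A]}{M+1}.
\end{align*}
As $U_{M+1}$ is independent of $(X,Y_M)$, we have $P(A\mid Y_M)=P(A\mid Y_{M+1},U_{M+1})$. By Bayes' rule, $\Lambda_M=\Lambda_{M+1}p_j/q_j$ when $U_{M+1}=j$. Hence
\[
E[\Lambda_M^2\mid y]-\Lambda_{M+1}^2=\Lambda_{M+1}^2\sum_{j:q_j>0}\frac{(p_j-q_j)^2}{q_j}.
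\]

Call $y$ good if $y_j\ge(M+1)/(2k)$ for all $j$. For good $y$, every $q_j$ is at least $1/(4k)$. By Lemma~\ref{lem:tilt}, the last display is then at most
\[
\frac{4k}{(M+1)^2}\Lambda_{M+1}^2\log\frac1{\alpha\Lambda_{M+1}}\le\frac{4k}{(M+1)^2}\left(\Lambda_{M+1}^2\log\frac1\alpha+1\right).
\]
For other $y$ it is at most $\alpha^{-2}$, and by Chernoff's bound those $y$ have total probability at most $ke^{-(M+1)/(8k)}$. Taking expectations and using $V_{M+1}\ge1$,
\[
V_M\le V_{M+1}\left(1+\frac{4k\ell}{(M+1)^2}+\frac k{\alpha^2}e^{-(M+1)/(8k)}\right).
\]

Iterate this inequality to infinity. With $u=M/k\ge52\ell$ we have $(k/\alpha)^2\le e^{2\ell}\le e^{u/16}$, and so
\[
\log V_M\le\frac{4\ell}u+8\left(\frac k\alpha\right)^2e^{-u/8}\le\frac{4\ell}u+8e^{-u/16}\le\frac{52\ell}u\le1.
\]
It follows that $V_M-1\le104k\ell/M$, which implies the stated bound.
\end{proof}

We turn to the theorem. Put $s=\sqrt{n\delta/k}$, so that $\eta=70\sqrt L/s$. If $s^2<\max\{2,L\}$, then $\eta>1$ and there is nothing to prove. Otherwise $k\le n/2$, $n\ge4$ and $L\ge1$.

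Let $f_{ij}$ be the payoff of player $i$ from action $j$, as a function of her opponents' histogram, extended by zero to $\mathbb Z^k$. Define
\[
G_{ij}(a)=E[f_{ij}(N(a_{-i}^\delta))],\qquad F_{ij}(N(a))=E[f_{ij}(N(a^\delta)-e_1)].
\]
Their difference is $D_i(\pi_i-e_1)$, formed with $m=n$ and $f=f_{ij}(\cdot-e_1)$. By Lemma~\ref{lem:bessel},
\begin{equation}\label{eq:own}
|F_{ij}(N(a))-G_{ij}(a)|\le1/s.
\end{equation}
Take $c$ and $X$ from Lemma~\ref{lem:selection}, and write $\bar F_{ij}=E[F_{ij}(c+X)]$. We claim that some possible value $y$ of $c+X$ satisfies
\begin{equation}\label{eq:typical}
|F_{ij}(y)-\bar F_{ij}|\le\gamma:=34\sqrt L/s\qquad\text{for all }i,j.
\end{equation}

Suppose first that $L=k$. Any two values of $c+X$ are at distance at most $\sqrt k\le s$. By Lemma~\ref{lem:tv} with $m=n$, the corresponding values of $F_{ij}$ differ by at most $13\sqrt k/s$. So every possible $y$ will do.

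Suppose next that $L=\log n$. Let $r=\sum_jX_j\le n/2$. Realise $c+X$ by $n-r$ players with histogram $c$ and $r$ players with histogram $X$. Let $M\sim\Bin(n-r,\delta)$ count the randomising players in the first group, and let $R$ be the histogram of the rest of that group. The pair $(M,R)$ is independent of $X$.

Perturbing a uniform action leaves it uniform. Given $(M,R,X)$, the perturbed histogram can thus be generated by perturbing all the actions counted in $X+W_M$ and then adding $R$. Consequently,
\[
F_{ij}(c+\xi)=E[f_R(\xi+W_M)]
\]
for some $[0,1]$-valued functions $f_R$ that do not depend on $\xi$. Take $\alpha=1/(2nk)$, so that $\ell=\log(2enk^2)\le4\log n$. Apply Lemma~\ref{lem:hiding} given $(M,R)$, and use $E[1/(M+1)]\le1/((n-r+1)\delta)\le2/(n\delta)$. For every event $A$ determined by $X$ with $P(A)\ge\alpha$, we get
\[
\bigl|E[F_{ij}(c+X)\mid A]-\bar F_{ij}\bigr|\le12\sqrt{2\ell}/s\le\gamma.
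\]
Hence each of the $2nk$ events $\{\pm(F_{ij}(c+X)-\bar F_{ij})>\gamma\}$ has probability strictly less than $\alpha$. With positive probability none of them occurs, which proves \eqref{eq:typical}.

Let $a$ be the profile that Lemma~\ref{lem:selection} provides for this $y$. By \eqref{eq:own} and \eqref{eq:typical},
\[
\max_jG_{ij}(a)-G_{ia_i}(a)\le2\gamma+2/s\le\eta\qquad\text{for all }i.
\]
In $g^\delta$, a deviation from $a$ thus gains at most $(1-\delta)\eta$. In $g$, a deviation from $a^\delta$ gains at most $(1-\delta)\eta+\delta$. For the last assertion take $\delta=(kL/n)^{1/3}$ if this is less than $1$; otherwise the assertion is trivial. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Two players play matching pennies, but see each other only through the noise of a crowd. The crowd consists of players $3,\dots,n$. Each of them earns $1$ from a favourite action and $0$ from any other. If $k\ge3$, the favourite is action $3$. If $k=2$, the crowd is split into pairs with favourites $1$ and $2$; when $n$ is odd, the unpaired player has favourite $1$.

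For a given player, let $Y$ be the number of her opponents on action $1$ minus the number on action $2$. Put $\psi(Y)=\mathbf 1\{Y>0\}+\frac12\mathbf 1\{Y=0\}$, except that $\psi(Y)=\mathbf 1\{Y>0\}$ when $k=2$ and $n$ is odd. Player $1$ earns $\psi(Y)$ from action $1$ and $1-\psi(Y)$ from action $2$. For player $2$ these two payoffs are interchanged. All other actions pay them $0$.

Suppose that $a^\delta$ is an $\epsilon$-Nash equilibrium with $\epsilon<1/16$. A member of the crowd can gain $1-\delta/k\ge\frac12$ unless $a$ assigns her the favourite, in which case she can gain $\delta(1-1/k)\ge\delta/2$. So the crowd is assigned its favourites, and $\delta\le2\epsilon<\frac18$. Also $a_1,a_2\in\{1,2\}$, since any other action allows a gain of at least $(1-\delta)/2$.

Let $B$ be the crowd's contribution to $Y$, leaving out the unpaired player if there is one. For $k\ge3$, $B$ is distributed as $S=S_{n-2}^{2\delta/k}$. For $k=2$, it is distributed as $2S$ with $S=S_{\lfloor n/2\rfloor-1}^{\delta(1-\delta/2)}$. Both rates are below $\frac12$, so the characteristic function of $S$ is nonnegative and $0$ is a most likely value. Since $Var[S]\le2n\delta/k\le4n\epsilon/k$, Chebyshev's inequality gives
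\begin{equation}\label{eq:mode}
P_0:=P(B=0)\ge\frac{3/4}{1+8\sqrt{n\epsilon/k}}.
\end{equation}

Let $\beta_j=E[\psi(Y)]-\frac12$ for one of the first two players when the other is assigned action $j$. Unless $k=2$ and $n$ is odd, the symmetry of $B$ gives
\[
\beta_1=-\beta_2=\tfrac12(1-\delta)P(B\in\{0,1\}).
\]
In the remaining case put $p=\delta/2$ and $q=1-p$. For $j=2$, the variable $Y$ is symmetric, so $\beta_2=-\frac12P(Y=0)\le-\frac12q^2P_0$. For $j=1$, it equals $B+2$, $B$ or $B-2$ with probabilities $q^2$, $2pq$ and $p^2$. As $B$ is even and $P(B=2)\le P_0$,
\[
\beta_1\ge\left(\tfrac12q^2-pq-\tfrac32p^2\right)P_0=\tfrac12(1-2\delta)P_0.
\]
In all cases, $\beta_1\ge P_0/4$ and $\beta_2\le-P_0/4$.

If $a_1\ne a_2$, then player $1$ is assigned the worse of actions $1$ and $2$. If $a_1=a_2$, then player $2$ is. Either way, $\epsilon\ge(1-\delta)P_0/2\ge P_0/3$. By \eqref{eq:mode},
\[
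4\epsilon+32\epsilon^{3/2}\sqrt{n/k}\ge1.
\]
Since $4\epsilon<\frac12$, we conclude that $\epsilon\ge\frac1{16}(k/n)^{1/3}$. \qed

\end{document}
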